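\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Ximp}{X_{\mathrm{imp}}}

\title{Beyond Steady State: Lossless targeted exploration in finite time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when the convex relaxation of finite-time targeted exploration can be turned into an actual experiment. For single-input linear systems at rest, the relaxation is lossless at every horizon: one deterministic input of the same length and energy excites every plant at least as well as the relaxed design. With $m\ge2$ inputs and $n$ states, a relaxed design of horizon $T$ can be realized on one trajectory of length $O(n^2mT)$, for all stable plants at once and up to any fixed relative loss. No settling time enters this bound. Our main theorem shows that the order $n^2mT$ is also necessary. In particular, inputs of the length $O(nm)$ used in Willems' fundamental lemma lose a factor exponential in $n$ on some stable plant. For sufficiently demanding targets, the resulting strategy guarantees the desired parameter accuracy a priori under sub-Gaussian disturbances, and no input of length $T$ can save more than an absolute constant factor of its energy. Two small examples illustrate the results.
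\end{abstract}

\section{Introduction}
Experiment design asks for the cheapest input that identifies a plant to a prescribed accuracy. For long experiments this is a convex problem, because steady-state information is linear in the input spectrum \cite{GP,JH}. Finite-sample theory has largely kept this viewpoint, with guarantees that take effect after a plant-dependent burn-in \cite{WJ,WSJ,IP}. Venkatasubramanian, K\"ohler and Allg\"ower \cite{VKA} posed the problem for a fixed duration: given a set of possible plants and a target accuracy, find an input of least energy whose success is certified before it is applied. Two obstacles appear. The excitation is quadratic in the input, which makes the design nonconvex, and transients can cancel part of the excitation. In \cite{VKA}, the first is handled by iterated linearization and the second by an additive worst-case bound. This gives sufficient conditions, but does not tell us what either obstacle really costs.

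Here we determine both costs. The benchmark is the semidefinite relaxation of the design problem at horizon $T$, which describes all that can be achieved with arbitrarily many resets. With one input, neither obstacle costs anything: the relaxation is exact for every horizon and every uncertainty set. With $m\ge2$ inputs and $n$ states, transients have a cost that can be paid in time instead of energy. A duration of order $n^2mT$ is sufficient and necessary to match the relaxation uniformly over stable plants. The lower bound is the main technical contribution. It also gives the sharp order of the experiment length in a quantitative version of the fundamental lemma \cite{Willems}. Finally, we convert these statements into a priori finite-sample guarantees with a matching lower bound on the energy.

\textit{Outline: }Section~\ref{sec:problem} formulates the problem and Section~\ref{sec:prelim} collects three known tools. Section~\ref{sec:lossless} proves losslessness. Section~\ref{sec:main} contains the main theorem, and Section~\ref{sec:stat} the finite-sample guarantees and a comparison with earlier work. Examples follow in Section~\ref{sec:example}. The longer proofs are in the appendices.

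\textit{Notation: }We write $M^*$ for the conjugate transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A vector or matrix sequence $(f_k)_{k\ge0}$ is identified with $f(z)=\sum_kf_kz^k$, so that $z$ is the delay. We set $\|f\|_{[N]}^2=\sum_{k<N}\|f_k\|_F^2$ and $\|f\|_2^2=\sum_k\|f_k\|_F^2=\int\|f\|_F^2$. All integrals are averages over the unit circle.

\section{Problem Statement}\label{sec:problem}
The plant is
\begin{equation}\label{eq:sys}
x_{k+1}=A_{\mathrm{tr}}x_k+B_{\mathrm{tr}}u_k+w_k,\qquad x_0=0,
\end{equation}
with measured state $x_k\in\mathbb R^n$ and input $u_k\in\mathbb R^m$. Put $\phi_k=[x_k^\top,u_k^\top]^\top$ and $n_\phi=n+m$. A plant is written $\theta=[A,B]$.

\begin{assumption}\label{a:noise}
The disturbance is adapted to a filtration $(\mathcal F_k)$ and satisfies $\mathbb E[e^{\lambda^\top w_k}\mid\mathcal F_{k-1}]\le e^{\sigma^2\|\lambda\|^2/2}$ for all $\lambda\in\mathbb R^n$.
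\end{assumption}
\begin{assumption}\label{a:prior}
The true plant $\theta_{\mathrm{tr}}$ belongs to a known compact set $\Theta_0$.
\end{assumption}

\textit{Exploration goal: }Given $D\succ0$ and $\delta$, we seek a deterministic input of small energy $\|u\|_2^2$ and an estimate $\hat\theta$ such that
\begin{equation}\label{eq:goal}
\mathbb P\big[\|(\hat\theta-\theta_{\mathrm{tr}})D^{1/2}\|_F\le1\big]\ge1-\delta .
\end{equation}
This is the goal of \cite{VKA}, with $D=D_{\mathrm{des}}$.

Let $\bar\phi_k$ be the disturbance-free response of $\theta$ to an input $u$ of length $N$. Its \emph{excitation} is $M_N(\theta,u)=\sum_{k<N}\bar\phi_k\bar\phi_k^\top$. This matrix includes all transients. For $c\in\mathbb R^{n_\phi}$,
\begin{equation}\label{eq:tf}
c^\top M_N(\theta,u)c=\|G_{\theta,c}u\|_{[N]}^2,\qquad
G_{\theta,c}(z)=c^\top\begin{bmatrix}z(I-zA)^{-1}B\\ I_m\end{bmatrix}.
\end{equation}
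The excitation is linear in $uu^\top$, where $u$ is stacked in time. Dropping the rank constraint on $uu^\top$ gives the standard relaxation.

\begin{definition}
A \emph{relaxed design} of horizon $T$ is a matrix $X\succeq0$ in $\mathbb R^{mT\times mT}$. Its energy is $\tr X$. Its excitation is $M_T(\theta,X)=\sum_iM_T(\theta,v^i)$, for any decomposition $X=\sum_iv^iv^{i\top}$.
\end{definition}

Thus a relaxed design represents any number of runs from rest, or a randomized input in expectation. The \emph{impulse design} $\Ximp=\diag(I_m,0)$ has energy $m$ and produces the controllability Gramian:
\begin{equation}\label{eq:imp}
M_T(\theta,\Ximp)=\diag\Big(\sum_{k<T-1}A^kBB^\top (A^k)^\top,\;I_m\Big),\qquad
c^\top M_T(\theta,\Ximp)c=\|G_{\theta,c}\|_{[T]}^2 .
\end{equation}

An a priori input must work without knowledge of the plant. Let $\mathbf P$ be the set of plants whose matrix $A$ has spectral radius at most one.

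\begin{definition}
An input $u$ of length $N$ \emph{realizes} $X$ \emph{with loss} $\epsilon\ge0$ if $\|u\|_2^2\le\tr X$ and
\begin{equation}\label{eq:realize}
M_N(\theta,u)\succeq e^{-\epsilon}M_T(\theta,X)\qquad\text{for all }\theta\in\mathbf P .
\end{equation}
We denote by $N_{\min}(\epsilon)$ the least $N$ at which every relaxed design of horizon $T$ can be realized with loss $\epsilon$.
\end{definition}

The Schur stable, controllable plants considered in \cite{VKA} are dense in $\mathbf P$. By continuity, requiring \eqref{eq:realize} only for them gives the same definition.

\section{Preliminaries: Spectral factors, polynomials and tail bounds}\label{sec:prelim}

\begin{lemma}[Matrix Fej\'er--Riesz theorem, see \cite{EJL}]\label{lem:FR}
Let $S(z)=\sum_{|k|<T}S_kz^k$, with $S_k\in\mathbb R^{m\times m}$, be positive definite on the unit circle. There is a real $m\times m$ polynomial $U$ of degree less than $T$ such that $UU^*=S$ on the circle and $\det U\ne0$ on the closed unit disc.
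\end{lemma}
The factor can be taken real because it is unique under the normalization $U(0)\succ0$.

\begin{lemma}[Hal\'asz \cite{Halasz}, see also \cite{LSV}]\label{lem:Halasz}
For every integer $q\ge1$ there is a polynomial $h$ of degree at most $q$ with $h(0)=1$, $h(1)=0$ and $|h(z)|\le e^{2/q}$ for $|z|\le1$.
\end{lemma}

\begin{lemma}[Method of mixtures, cf.\ \cite{APS}]\label{lem:mix}
Let a random vector $s$ and a random matrix $V\succeq0$ satisfy $\mathbb E\exp(\lambda^\top s-\frac12\lambda^\top V\lambda)\le1$ for all $\lambda$. Then, for constants $\alpha,t>0$,
\[
\mathbb P\big[\|V\|\le\alpha\ \text{ and }\ \|s\|^2>2\tr V+4\alpha t\big]\le e^{-t}.
\]
\end{lemma}
\begin{proof}
Average over $\lambda\sim\mathcal N(0,I/\alpha)$ and apply Markov's inequality. With probability at least $1-e^{-t}$,
$s^\top(V+\alpha I)^{-1}s\le\log\det(I+V/\alpha)+2t\le\tr V/\alpha+2t$. If $\|V\|\le\alpha$, the left side is at least $\|s\|^2/(2\alpha)$.
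\end{proof}

\section{Lossless convex relaxation}\label{sec:lossless}
A relaxed design can have rank $mT$. The next theorem replaces it by $m$ runs, without reference to the plant.

\begin{theorem}\label{thm:lossless}
For every relaxed design $X$ of horizon $T$ there are inputs $u^1,\dots,u^m$ of length $T$ such that $\sum_j\|u^j\|_2^2=\tr X$ and
\begin{equation}\label{eq:dom}
\sum_{j=1}^mM_T(\theta,u^j)\succeq M_T(\theta,X)\qquad\text{for every plant }\theta\text{, stable or not.}
\end{equation}
\end{theorem}
\begin{proof}
Write $X=\sum_{i=1}^rv^iv^{i\top}$, and put $V(z)=[v^1(z),\dots,v^r(z)]$ and $S=VV^*$ on the circle. Suppose first that $S\succ0$. Let $u^1,\dots,u^m$ be the columns of the factor $U$ in Lemma~\ref{lem:FR}. Then $\|U\|_2^2=\int\tr S=\tr X$.

The function $Q=U^{-1}V$ is analytic on the closed disc, and $QQ^*=I$ on the circle. Let $G=G_{\theta,c}$, and let $f$ be the Taylor polynomial of $GU$ of degree $T-1$. Since $Q$ is causal, $GV=GUQ$ and $fQ$ have the same first $T$ coefficients. Hence
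\[
\|GV\|_{[T]}\le\|fQ\|_2=\|f\|_2=\|GU\|_{[T]} ,
\]
which is \eqref{eq:dom} by \eqref{eq:tf}. In general, apply this to $X+\eta I$, whose spectrum is $S+\eta TI$. The factors stay bounded as $\eta\downarrow0$, and any limit point has the required properties.
\end{proof}

\begin{corollary}\label{cor:convex}
Let $m=1$. For each $\theta\in\Theta_0$, let $\mathcal M_\theta$ be a set of acceptable excitations that is closed under adding positive semidefinite matrices. For every $T$,
\[
\inf\{\|u\|_2^2:\ M_T(\theta,u)\in\mathcal M_\theta\ \forall\theta\in\Theta_0\}
=\inf\{\tr X:\ X\succeq0,\ M_T(\theta,X)\in\mathcal M_\theta\ \forall\theta\in\Theta_0\}.
\]
The right side is a convex program if the sets $\mathcal M_\theta$ are convex. The spectral factor of an optimal $X$ is a globally optimal input.
\end{corollary}

The proof of Theorem~\ref{thm:lossless} uses only that $G$ is causal and time-invariant. It therefore applies to the information matrix of any linear time-invariant model structure started at rest. It also preserves the spectrum $S$, and with it every frequency-weighted cost or spectral constraint.

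The number $m$ of runs cannot be reduced, whatever their length. Given fewer than $m$ inputs $u^j$ and $z_0\in(0,1)$, choose a unit row $d$ with $du^j(z_0)=0$ for all $j$. The unstable filter $G=d/(1-z/z_0)$ has $\|G\|_{[T]}\ge1$. However, $Gu^j$ is a polynomial with $\|Gu^j\|_2\le\frac{z_0}{1-z_0}\|u^j\|_2$. Letting $z_0\to0$ shows that no fixed fraction of \eqref{eq:imp} is attained for all plants. This is why \eqref{eq:realize} is restricted to $\mathbf P$.

\section{Targeted exploration on a single trajectory}\label{sec:main}

\subsection{The cost of transients}
\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following hold for every $T\ge1$.
\begin{enumerate}
\item[(a)] If $m=1$, then $N_{\min}(0)\le T$.
\item[(b)] If $0<\epsilon\le n$, then $N_{\min}(\epsilon)\le6\,n^2mT/\epsilon$.
\item[(c)] If $m\ge2$, $n\ge18$ and $0<\epsilon\le n/2000$, then every input that realizes $\Ximp$ with loss $\epsilon$ has length
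\begin{equation}\label{eq:lower}
N>c_0\,\frac{n^2mT}{\epsilon\,L(\epsilon)},\qquad L(\epsilon)=\epsilon+\log(1+1/\epsilon).
\end{equation}
For $T=1$, the factor $L(\epsilon)$ can be omitted.
\end{enumerate}
\end{theorem}

For a fixed loss, the time overhead therefore jumps from $1$ to $\Theta(n^2m)$ when a second input is added. As $\epsilon\to0$, the two bounds differ by a factor of order at most $\log(1/\epsilon)$.

The case $T=n+1$ concerns the fundamental lemma. Inputs of length $O(nm)$ can make $M_N(\theta,u)$ nonsingular for every controllable plant \cite{Willems}. By Theorem~\ref{thm:main}, the length needed to secure a fixed fraction of the Gramian \eqref{eq:imp} is $\Theta(n^3m)$ when $m\ge2$. Taking $\epsilon$ to be a small multiple of $n$ in \eqref{eq:lower} shows that every input of length $O(nm)$ secures only a fraction $e^{-\Omega(n)}$ on some stable plant.

Part (a) is Theorem~\ref{thm:lossless}. The next two subsections treat (b) and (c).

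\subsection{Pauses replace resets}
We apply the inputs of Theorem~\ref{thm:lossless} in turn, separated by pauses of $nqT$ steps:
\begin{equation}\label{eq:input}
u(z)=\sum_{j=1}^mz^{k_j}u^j(z),\qquad k_j=(j-1)(nq+1)T,\qquad N=k_m+T .
\end{equation}
The state need not decay during a pause. The point is that a transient large enough to cancel the next run has already supplied that excitation during the pause.

\begin{proposition}\label{prop:pause}
For every $\theta\in\mathbf P$, the input \eqref{eq:input} satisfies $M_N(\theta,u)\succeq e^{-4n/q}\sum_jM_T(\theta,u^j)$.
\end{proposition}

Appendix~\ref{app:pause} gives the proof. The blocks in \eqref{eq:input} do not overlap, so $\|u\|_2^2=\tr X$. With $q=\lceil4n/\epsilon\rceil$ and $\epsilon\le n$ we get $N\le mT(1+n+4n^2/\epsilon)\le6n^2mT/\epsilon$. This proves (b).

\subsection{Shorter experiments fail}
With several inputs, the contributions of different channels can cancel inside a chain of $\nu$ integrators. Whatever the input, at least $(m-1)\nu$ independent filters of this kind are back at rest when the input ends. A signal space of this dimension and of duration $N$ must occupy a frequency band of width about $m\nu/N$. A waterbed inequality turns that width into a loss of about $\nu\cdot m\nu/N$.

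The next lemma makes this precise. The parameter $a$ will allow a change of time scale from $1$ to $T$. The weight $\Omega$ will control the growth of the filter after time $T$.

\begin{lemma}\label{lem:key}
Let $m\ge2$, $\nu\ge8$, $\epsilon>0$, $\beta\in(0,1]$ and $a\in[0,1)$, with $N(1-a^2)\le m\nu/\beta$. Let $v(b)=\tilde u(b)/(1+ab)^{N-1}$, where $\tilde u$ is a $\mathbb C^m$-valued polynomial of degree less than $N$, and suppose that $\|v\|_2^2\le m$. Put
\[
\rho=1-\beta,\qquad \Omega(b)=\Big(\frac{1+\rho}{2}\cdot\frac{1-b}{1-\rho b}\Big)^{\nu}.
\]
Then there is a complex row $H(b)=p(b)/(1-b)^\nu$, with $\deg p\le\nu$, such that $Hv$ has no pole at $b=1$ and
\[
\|Hv\|_2^2+\epsilon\|\Omega H\|_2^2=1,\qquad \log\|H(0)\|^2\ge\frac{\nu\beta}{160}-\epsilon .
\]
\end{lemma}

We prove the lemma in Appendix~\ref{app:key} and deduce (c) in Appendix~\ref{app:lower}.

\section{Finite-sample guarantees for targeted exploration}\label{sec:stat}

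\subsection{Exploration program}
Let $0<\delta\le1/16$ and $t=\log(4/\delta)$. Define
\[
J(M)=\sigma^2\big(2n\tr(DM^{-1})+4t\,\lambda_{\max}(DM^{-1})\big),
\]
with $J(M)=\infty$ for singular $M$. This function is convex and nonincreasing. We solve
\begin{equation}\label{eq:sdp}
E_T=\min\big\{\tr X:\ X\succeq0,\ \ J(M_T(\theta,X))\le\tfrac12\ \ \forall\theta\in\Theta_0\big\}.
\end{equation}
For each $\theta$, the constraint is equivalent to the existence of $Y$ and $y$ with
\[
\begin{bmatrix}Y&D^{1/2}\\D^{1/2}&M_T(\theta,X)\end{bmatrix}\succeq0,\qquad Y\preceq yI,\qquad\sigma^2(2n\tr Y+4ty)\le\tfrac12 .
\]
If $T>n$ and every plant in $\Theta_0$ is controllable, a multiple of $\Ximp$ is feasible.

\begin{algorithm}[h]
\caption{Lossless targeted exploration}\label{alg}
\begin{algorithmic}[1]
\State Solve \eqref{eq:sdp} for $X$.
\State Factor the spectrum of $X$ to obtain $u^1,\dots,u^m$ as in Theorem~\ref{thm:lossless}.
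\State If $m=1$, apply $u^1$. Otherwise choose $\epsilon\in(0,n]$ and apply $e^{\epsilon/2}$ times the input \eqref{eq:input}, with $q=\lceil4n/\epsilon\rceil$.
\State Return the ordinary least squares estimate $\hat\theta$.
\end{algorithmic}
\end{algorithm}

\subsection{Guarantee and optimality}
White noise of variance $\sigma^2$ supplies the expected excitation $\sigma^2\Gamma_N(\theta)$ for free, where
\[
\Gamma_N(\theta)=\sum_{k<N}\sum_{i<k}\diag\big(A^i(A^i)^\top,0\big).
\]
We consider targets that this free excitation is far from meeting. Let $\Theta_0^+=\{\theta+\Delta:\theta\in\Theta_0,\ \|\Delta D^{1/2}\|_F\le3\}$.

\begin{assumption}[at length $N$]\label{a:snr}
For all $\theta\in\Theta_0^+$, we have $\tr(D^{-1}\Gamma_N(\theta))\le\gamma:=1/(36n_\phi)$.
\end{assumption}
For any fixed $N$, this holds once $\lambda_{\min}(D)$ is large enough. It puts no lower bound on the duration.

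\begin{theorem}\label{thm:stat}
Let Assumptions~\ref{a:noise} and~\ref{a:prior} hold.
\begin{enumerate}
\item[(i)] Let \eqref{eq:sdp} be feasible, and let $\Theta_0\subset\mathbf P$ if $m\ge2$. Algorithm~\ref{alg} uses energy $E_T$ and length $N=T$ if $m=1$. Otherwise it uses energy $e^\epsilon E_T$ and length $N\le6n^2mT/\epsilon$. If Assumption~\ref{a:snr} holds at length $N$, it achieves \eqref{eq:goal}.
\item[(ii)] Let Assumption~\ref{a:snr} hold at length $T$. Suppose that an input $u$ of length $T$ and an arbitrary estimator achieve \eqref{eq:goal} for all plants in $\Theta_0^+$ under i.i.d.\ $\mathcal N(0,\sigma^2I)$ disturbances. Then $\|u\|_2^2\ge E_T/840$.
\end{enumerate}
\end{theorem}

The loss in Theorem~\ref{thm:main}(c) is also a loss for the exploration goal itself, whichever estimator is used.

\begin{corollary}\label{cor:short}
Under the hypotheses of Theorem~\ref{thm:main}(c), let $T>n$ and let $N$ violate \eqref{eq:lower}. There are $D$, $\delta$ and a finite set $\Theta_0$ of Schur stable, controllable plants with the following property. Every input of length $N$ that achieves \eqref{eq:goal} on $\Theta_0^+$ under Gaussian disturbances has energy at least $e^\epsilon E_T/180$.
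\end{corollary}

Both statements are proved in Appendix~\ref{app:stat}.

\subsection{Discussion}
Theorem~\ref{thm:lossless} rests on the classical minimum energy-delay property of minimum-phase signals \cite{Robinson}. What we add is its use to round a relaxed design of arbitrary rank, for all plants at once. Exact convex formulations were known for a scalar quadratic objective \cite{MA} and for FIR models with periodically extended inputs \cite{MC}; periodic inputs in steady state are considered in \cite{CSRI}. Exactness under one power constraint is asserted in \cite[Theorem~4]{Manchester}, with any eigenvector of the optimal matrix for a nonzero eigenvalue as the optimal input. That argument fixes one supporting hyperplane of the criterion, and Section~\ref{sec:example} shows that the recipe can fail. For $m\ge2$, exactness itself fails. With $n=1$, $B\ne0$ and $m=T=2$, every input gives a singular excitation, whereas $\Ximp$ does not.

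Components of a relaxed design are also played in turn in \cite{WSJ}, where the relaxed value is recovered in a long-time limit. The bounds in \cite{WJ,WSJ,VKA} depend on the decay of $A^k$, and Proposition~\ref{prop:pause} does not. Its proof annihilates transients by the Cayley--Hamilton theorem, a device used for instance in \cite{SBR}. Quantitative fundamental lemmas with plant-dependent constants appear in \cite{Coulson,Shakouri}. The closest result is that of Peregudin and Dinh \cite{PD}. They show that spaced pulses of total length $m(n+1)$ tolerate noise proportional to the least singular value of the controllability matrix, with a dimension-dependent constant obtained by compactness. Theorem~\ref{thm:main} identifies the length at which the corresponding constant for the excitation becomes dimension-free. The lower bound is in the spirit of Bode's integral and of Schur's bound on the multiplicity of a polynomial zero at $1$ (see \cite{BEK}). Theorem~\ref{thm:stat} uses standard estimation arguments \cite{APS,Tsybakov,JP}.

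Some limitations should be stated. The constants are not optimized, and our value of $c_0$ is very small. Theorem~\ref{thm:main}(c) concerns one input that serves all stable plants. A small prior set, feedback, or a random input certified plant by plant may allow shorter experiments. Program \eqref{eq:sdp} is a semidefinite program for finite $\Theta_0$. For an ellipsoid it is convex but semi-infinite, and we do not claim a polynomial-time solution. Amplitude constraints are not covered.

\section{Numerical Examples}\label{sec:example}
\textit{Rounding: }Take $A=0$, $B=1$ and $T=5$, and require $M_5\succeq I$. Any solution has energy at least $1$. The inputs $v=(1,1,0,0,0)$ and $v'=(0,0,2,-1,0)$ have excitations $\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$ and $\left[\begin{smallmatrix}5&-2\\-2&5\end{smallmatrix}\right]$. Hence $X=(2vv^\top+v'v'^\top)/9$ is optimal. Its eigenvectors for nonzero eigenvalues are $v$ and $v'$, which need energies $2$ and $5/3$ to become feasible. Its spectrum is $(2|1+z|^2+|2-z|^2)/9=1$, so Theorem~\ref{thm:lossless} returns the unit impulse, which is optimal.

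\textit{A short certified experiment: }The example of \cite{VKA} has
\[
A_{\mathrm{tr}}=0.49\begin{bmatrix}1&1&0\\0&1&1\\0&0&1\end{bmatrix},\qquad B_{\mathrm{tr}}=0.49\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad\sigma=0.01,\qquad\delta=0.05,
\]
and a prior set within Frobenius distance $0.03301$ of $\theta_{\mathrm{tr}}$. There, the target $D=10^5I$ is studied at $T=10^{15}$. The controllability matrix $\mathcal C$ of $\theta_{\mathrm{tr}}$ satisfies $\|\mathcal C^{-1}\|_F^2=0.49^{-6}+5\cdot0.49^{-4}+3\cdot0.49^{-2}<171.5$. On the prior set $\|A\|\le0.916$, and a column-by-column estimate shows that $\mathcal C$ changes by at most $0.061$ in norm. Hence $\|\mathcal C^{-1}\|_F$ grows by a factor of at most $5$. An impulse of energy $E$ therefore has $\tr M_4^{-1}\le4300/E$, and $J\le1/2$ for $E=2.1\cdot10^6$. Assumption~\ref{a:snr} holds because $\tr\Gamma_4\le18$ on $\Theta_0^+$. So $E_4\le2.1\cdot10^6$, and four steps suffice for an a priori certificate, at the price of a large input amplitude.

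\section{Conclusion}
For single-input systems at rest, maximizing excitation under an energy budget is a convex problem at every finite horizon, transients and parametric uncertainty included. With several inputs, the convex benchmark can be matched on one trajectory after lengthening the experiment by a factor of order $n^2m$, and this order cannot be improved uniformly over stable plants. Whether the logarithm in \eqref{eq:lower} can be removed for all $T$ remains open.

\appendix

\section{Proof of Proposition \ref{prop:pause}}\label{app:pause}
\begin{proof}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of the $T$-th power $A^T$. They lie in the closed unit disc. With $h$ from Lemma~\ref{lem:Halasz}, put
\[
\psi(z)=\prod_{i=1}^nh(\mu_iz)=\sum_{l=0}^{nq}\psi_lz^l .
\]
Then $\psi_0=1$ and $\sum_l|\psi_l|^2\le\max_{|z|=1}|\psi(z)|^2\le e^{4n/q}$. Each polynomial $z^qh(\mu_i/z)$ vanishes at $z=\mu_i$, also when $\mu_i=0$. So the characteristic polynomial of $A^T$ divides $z^{nq}\psi(1/z)$, and
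\begin{equation}\label{eq:CH}
\sum_{l=0}^{nq}\psi_lA^{(nq-l)T}=0 .
\end{equation}

Fix $c=[c_x^\top,c_u^\top]^\top$. Let $y=G_{\theta,c}u$ and $y^j=G_{\theta,c}u^j$, and extend all signals by zero to negative times. Let $\xi$ be the state at time $k_j-nqT$. The input vanishes from that time until $k_j-1$. Hence, for $0\le s<T$ and $0\le l\le nq$,
\[
y_{k_j+s-lT}=c_x^\top A^{s+(nq-l)T}\xi+\mathbf 1_{\{l=0\}}\,y^j_s .
\]
By \eqref{eq:CH}, $y^j_s=\sum_l\psi_ly_{k_j+s-lT}$. The Cauchy--Schwarz inequality gives $|y_s^j|^2\le e^{4n/q}\sum_l|y_{k_j+s-lT}|^2$. The times $k_j+s-lT$ are distinct for distinct $(j,s,l)$, and all are less than $N$. Summing over $j$ and $s$ gives $\sum_j\|y^j\|_{[T]}^2\le e^{4n/q}\|y\|_{[N]}^2$.
\end{proof}

\section{Proof of Lemma \ref{lem:key}}\label{app:key}
\begin{proof}
\textbf{Part I: a space of filters.} Let $\mathcal S$ be the complex vector space of rows $H=p/(1-b)^\nu$, $\deg p\le\nu$, for which $Hv$ has no pole at $1$. Give it the Hilbert norm
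\[
\|H\|_{\mathcal S}^2=\int e_H,\qquad e_H=|Hv|^2+\epsilon\|\Omega H\|^2 .
\]
The pole condition consists of $\nu$ linear equations, so $\dim\mathcal S\ge m(\nu+1)-\nu$. All constant rows belong to $\mathcal S$. Define
\[
\mathcal K=\{H\in\mathcal S:H(0)=0\},\qquad\mathcal K'=\{H\in\mathcal K:H/b\in\mathcal K\},
\]
with dimensions $d$ and $d'$. The space $\mathcal K$ has codimension $m$, and $H\mapsto H/b$ is an isometry from $\mathcal K$ into $\mathcal S$. Since $m\ge2$ and $\nu\ge8$,
\begin{equation}\label{eq:dim}
d'\ge d-m\ge(m-1)\nu-m\ge\tfrac38m\nu .
\end{equation}

Put $r=1-\beta/30$. By the singular value decomposition, $\mathcal K'$ has an orthonormal basis $H_1,\dots,H_{d'}$ for which the functions $(1-r/b)H_i$ are mutually orthogonal. Extend it to an orthonormal basis of $\mathcal K$, and stack this basis as the rows of a $d\times m$ matrix $\Xi(b)$. Stack an orthonormal basis of $\mathcal S\ominus\mathcal K$ as the rows of an $m\times m$ matrix $\mathcal G(b)$. Expanding in these bases defines constant matrices $\mathsf A,\mathsf B,\mathsf C,\mathsf D$ by
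\begin{equation}\label{eq:ABCD}
\Xi/b=\mathsf A\Xi+\mathsf B\mathcal G,\qquad I_m=\mathsf C\Xi+\mathsf D\mathcal G .
\end{equation}
Evaluating at $b=0$ gives $\mathcal G(0)=\mathsf D^{-1}$. We will show that $|\det\mathsf D|$ is small.

\textbf{Part II: a determinant identity.} The rows of $\Xi/b$ are orthonormal, so $\mathsf A\mathsf A^*+\mathsf B\mathsf B^*=I$. Hence $\|\mathsf A\|\le1$ and, by telescoping, $\sum_{j\ge0}\mathsf A^j\mathsf B\mathsf B^*\mathsf A^{*j}\preceq I$. On the circle $|\Omega|\le1$, because $|1-\rho b|^2=(1-\rho)^2+\rho|1-b|^2\ge\frac14(1+\rho)^2|1-b|^2$. Therefore $F(b)=\mathsf D+b\,\mathsf C(I-b\mathsf A)^{-1}\mathsf B$ satisfies
\begin{equation}\label{eq:Fnorm}
\|F\|_2^2\le\|\mathsf D\|_F^2+\|\mathsf C\|_F^2=\|v\|_2^2+\epsilon m\|\Omega\|_2^2\le(1+\epsilon)m .
\end{equation}
The equality is Parseval's identity for the second expansion in \eqref{eq:ABCD}.

Eliminating $\mathcal G$ from \eqref{eq:ABCD} gives $\Xi/b=\mathsf A^\times\Xi+\mathsf B\mathsf D^{-1}$, where $\mathsf A^\times=\mathsf A-\mathsf B\mathsf D^{-1}\mathsf C$. If $\xi\mathsf A^\times=\lambda\xi$ with $\xi\ne0$, then $\xi\Xi=\frac{b}{1-\lambda b}\,\xi\mathsf B\mathsf D^{-1}$ is a nonzero element of $\mathcal S$. Elements of $\mathcal S$ are bounded at infinity and have no pole other than $1$, so $\lambda=1$. Thus all eigenvalues of $\mathsf A^\times$ equal $1$, and the matrix determinant lemma gives
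\begin{equation}\label{eq:detF}
\det F(b)=\det\mathsf D\,\frac{\det(I-b\mathsf A^\times)}{\det(I-b\mathsf A)}=\det\mathsf D\,\frac{(1-b)^d}{\det(I-b\mathsf A)} .
\end{equation}

\textbf{Part III: an uncertainty principle.} The matrix $\Pi=(I-r\mathsf A)(I-r\mathsf A)^*$ satisfies $\Pi\succeq(1-r)^2I$, and so does each of its Schur complements. For $i\le d'$, row $i$ of $\mathsf B$ is zero, so row $i$ of $I-r\mathsf A$ is the coordinate vector of $(1-r/b)H_i$. The leading $d'\times d'$ block of $\Pi$ is therefore diagonal, with entries $\int|b-r|^2e_{H_i}$. Each $e_{H_i}$ is a probability density, so Jensen's inequality gives
\begin{equation}\label{eq:logdet}
\log\frac{|\det(I-r\mathsf A)|}{(1-r)^d}\ge\int\Lambda(b)\log\frac{|b-r|}{1-r},\qquad\Lambda=\sum_{i\le d'}e_{H_i}.
\end{equation}
The integrand is nonnegative, and $\int\Lambda=d'$.

We next show that $\Lambda$ cannot concentrate near $b=1$. For $\alpha\in(-1,1)$, consider the scalar functions $f=\tilde f/(1-\alpha b)^l$ with $\deg\tilde f\le l$. They have the orthonormal Laguerre basis consisting of $1$ and
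\[
b\,\frac{\sqrt{1-\alpha^2}}{1-\alpha b}\Big(\frac{b-\alpha}{1-\alpha b}\Big)^j,\qquad0\le j<l .
\]
By the Cauchy--Schwarz inequality, on the circle,
\begin{equation}\label{eq:laguerre}
|f(b)|^2\le\Big(1+l\,\frac{1-\alpha^2}{|1-\alpha b|^2}\Big)\|f\|_2^2 .
\end{equation}
For $H\in\mathcal S$, this applies to $Hv$ with $(\alpha,l)=(-a,N-1)$, and to each entry of $\sqrt\epsilon\,\Omega H$ with $(\alpha,l)=(\rho,\nu)$. It bounds the norms of the corresponding $m+1$ evaluation functionals on $\mathcal S$. For $\operatorname{Re}b\ge0$ we have $|1+ab|\ge1$, and Bessel's inequality yields
\[
\Lambda(b)\le1+N(1-a^2)+m(1+2\nu/\beta)\le4m\nu/\beta .
\]
The arc $|\arg b|\le\pi\beta/32$ has measure $\beta/32$, so it carries $\Lambda$-mass at most $m\nu/8$. By \eqref{eq:dim}, its complement carries mass at least $m\nu/4$. On the complement,
\[
|b-r|\ge\sin(\pi\beta/32)\ge\beta\sin(\pi/32)\ge e\,(1-r).
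\]
Hence the right side of \eqref{eq:logdet} is at least $m\nu/4$. With $g=\frac2m\log|\det F|$, identity \eqref{eq:detF} now gives
\begin{equation}\label{eq:dip}
g(r)\le g(0)-\nu/2 .
\end{equation}

\textbf{Part IV: a waterbed inequality.} By \eqref{eq:detF}, $g$ is a constant plus a linear combination of functions $\log|1-\mu b|$ with $|\mu|\le1$. It is therefore the Poisson integral of its boundary values. The arithmetic--geometric mean inequality and \eqref{eq:Fnorm} give $\int e^g\le\|F\|_2^2/m\le1+\epsilon$.

Let $P_r(b)=(1-r^2)/|b-r|^2$ and $\vartheta=(1-r)/(1+r)\ge\beta/60$. Then $\varpi=(1-\vartheta P_r)/(1-\vartheta)$ is a probability density bounded by $1/(1-\vartheta)$. By \eqref{eq:dip} and Jensen's inequality,
\[
g(0)+\frac{\vartheta}{1-\vartheta}\,\frac\nu2\le\frac{g(0)-\vartheta g(r)}{1-\vartheta}=\int\varpi g\le\log\frac{1+\epsilon}{1-\vartheta}\le\epsilon+\frac{\vartheta}{1-\vartheta}.
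\]
Since $\nu/2-1\ge3\nu/8$, we obtain
\[
\tfrac2m\log|\det\mathcal G(0)|=-g(0)\ge\nu\beta/160-\epsilon .
\]
By Hadamard's inequality, some row $H$ of $\mathcal G$ has $\|H(0)\|\ge|\det\mathcal G(0)|^{1/m}$. This row has $\|H\|_{\mathcal S}=1$, as required.
\end{proof}

\section{Proof of Theorem \ref{thm:main}(c)}\label{app:lower}
\begin{proof}
Take $c_0=10^{-8}$. Suppose that $u$ realizes $\Ximp$ with loss $\epsilon$, and that its length $N$ violates \eqref{eq:lower}.

\textbf{Part I: admissible filters.} Let $G=p/\chi$ be a real row with $\deg p,\deg\chi\le n$, where the scalar polynomial $\chi$ has no zero in the open unit disc. The observer canonical form shows that $G=G_{\theta,c}$ for some $\theta\in\mathbf P$. By \eqref{eq:tf}--\eqref{eq:realize},
\begin{equation}\label{eq:hyp}
\|Gu\|_{[N]}^2\ge e^{-\epsilon}\|G\|_{[T]}^2 .
\end{equation}
The same holds for complex $p,\chi$ of degree at most $n/2$. Indeed, write $G=p\bar\chi/(\chi\bar\chi)$, where the bar conjugates coefficients. Apply \eqref{eq:hyp} to the coefficientwise real and imaginary parts of $G$, and add the two inequalities.

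This complex class is invariant under rotations of $z$. So \eqref{eq:hyp} remains true on it when $u(z)$ is replaced by $u(\zeta z)$ with $|\zeta|=1$.

\textbf{Part II: change of time scale.} Write $L=L(\epsilon)$, note that $L\ge1$, and set
\[
\nu=\lfloor n/2\rfloor-1,\qquad\beta=640\epsilon/\nu,\qquad a=e^{-3000L/T}.
\]
Then $\nu\ge\max\{8,n/3\}$ and $\beta\le1$. Moreover,
\[
N(1-a^2)\le\frac{6000LN}{T}\le\frac{6000\,c_0n^2m}{\epsilon}\le\frac{m\nu^2}{640\epsilon}=\frac{m\nu}{\beta}.
\]
Let $b(z)=(z-a)/(1-az)$ and $\ell(z)=\sqrt{1-a^2}/(1-az)$. Since $|\ell|^2=|b'|$ on the circle, the map $f\mapsto\ell\cdot(f\circ b)$ preserves $\|\cdot\|_2$. The average of $\|\ell(z)u(\zeta z)\|_2^2$ over $\zeta$ equals $\|u\|_2^2\le m$. After a rotation we may thus assume $\|\ell u\|_2^2\le m$.

Now $v(b)=u\big((b+a)/(1+ab)\big)$ satisfies the hypotheses of Lemma~\ref{lem:key}. Let $H$ be the resulting row, so that $\|H(0)\|\ge e^{3\epsilon/2}$. Put $G=\ell\cdot(H\circ b)=\sum_kG_kz^k$. This filter has denominator $(1-az)(1-z)^\nu$ and numerator of degree at most $\nu$, so \eqref{eq:hyp} applies to it. Since $\|Gu\|_2=\|Hv\|_2\le1$, we get
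\begin{equation}\label{eq:small}
\|G\|_{[T]}\le e^{\epsilon/2}.
\end{equation}

\textbf{Part III: the response after time $T$.} A direct computation gives
\[
\frac1{\Omega(b(z))}=\Big(1+\frac{1-\rho}{1+\rho}\cdot\frac{1-a}{1+a}\cdot\frac{1+z}{1-z}\Big)^\nu .
\]
On $|z|=\sqrt a$, its modulus is at most $(1+2\beta)^\nu\le e^{1280\epsilon}$. The function $(\Omega\circ b)\,G$ is analytic on the closed disc and has norm $\|\Omega H\|_2\le\epsilon^{-1/2}$. Taking mean squares on $|z|=\sqrt a$ therefore gives $\sum_k\|G_k\|^2a^k\le e^{2560\epsilon}/\epsilon$.

We have $H(0)=\sqrt{1-a^2}\,G(a)=\sqrt{1-a^2}\sum_kG_ka^k$. Split this sum at $k=T$ and apply the Cauchy--Schwarz inequality to each part:
\[
\|H(0)\|\le\|G\|_{[T]}+\Big(\frac{2a^Te^{2560\epsilon}}{\epsilon}\Big)^{1/2}\le\|G\|_{[T]}+\epsilon .
\]
The last step uses $3000L\ge2560\epsilon+3\log(1/\epsilon)+\log2$. With \eqref{eq:small} we obtain $e^{3\epsilon/2}\le e^{\epsilon/2}+\epsilon$, which is false for $\epsilon>0$.

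For $T=1$ and $N\le c_0n^2m/\epsilon$, take $a=0$ instead. Lemma~\ref{lem:key} still applies, and $\|G\|_{[1]}=\|H(0)\|$ contradicts \eqref{eq:small} directly.
\end{proof}

\section{Proofs of Theorem \ref{thm:stat} and Corollary \ref{cor:short}}\label{app:stat}
\begin{proof}[Proof of Theorem \ref{thm:stat}(i)]
The energy and length follow from Sections~\ref{sec:lossless} and~\ref{sec:main}. By Theorem~\ref{thm:lossless} and Proposition~\ref{prop:pause}, the applied input has $M:=M_N(\theta_{\mathrm{tr}},u)\succeq M_T(\theta_{\mathrm{tr}},X)$. Hence $J:=J(M)\le1/2$.

Let $W=[w_0,\dots,w_{N-1}]$. Split $[\phi_0,\dots,\phi_{N-1}]=\bar\Phi+\tilde\Phi$ into the responses to $u$ and to $w$. Put
\[
Q=M^{-1/2}\bar\Phi,\qquad Z=M^{-1/2}\tilde\Phi,\qquad K=M^{-1/2}D^{1/2},\qquad\kappa=\|K\|^2 .
\]
Then $QQ^\top=I$ and $\sigma^2(2n+4t)\le J/\kappa$.

Let $R$ be a matrix whose $k$-th column is $\mathcal F_{k-1}$-measurable. By Assumption~\ref{a:noise} and successive conditioning, Lemma~\ref{lem:mix} applies to $s=\operatorname{vec}(WR^\top)$ with $V=\sigma^2RR^\top\otimes I_n$. It also applies to $s=\operatorname{vec}(D^{-1/2}\tilde\Phi)$, which is a deterministic linear function of $W$, with $\tr V=\sigma^2\tr(D^{-1}\Gamma_N)\le\sigma^2\gamma$. We use it for this last vector with $\alpha=\sigma^2\gamma$, for $R=K^\top Q$ and $R=Q$ with $\alpha=\|V\|$, and for $R=Z$ with $\alpha=\sigma^2\gamma J$. With probability at least $1-4e^{-t}=1-\delta$,
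\[
\|Z\|_F^2\le\gamma J,\qquad\|WQ^\top K\|_F^2\le J,\qquad\|WQ^\top\|_F^2\le\frac{n_\phi J}{\kappa},\qquad\|WZ^\top\|_F^2\le\frac{\gamma J^2}{\kappa}.
\]
On this event $\|Z\|\le1/12$. So $\Sigma=((Q+Z)(Q+Z)^\top)^{-1}$ exists, with $\|\Sigma\|\le1.2$ and $\|\Sigma-I\|\le2.3\|Z\|$. The least squares error is
\[
(\hat\theta-\theta_{\mathrm{tr}})D^{1/2}=WQ^\top K+WQ^\top(\Sigma-I)K+WZ^\top\Sigma K .
\]
Its Frobenius norm is at most $\sqrt J+2.3\sqrt{\gamma n_\phi}\,J+1.2\sqrt\gamma\,J<0.98$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stat}(ii)]
Fix $\theta\in\Theta_0$ and put $M=M_T(\theta,u)$. Choose a basis $f_1,\dots,f_{n_\phi}$ that is orthonormal for $D$ and orthogonal for $M$, and let $\mu_j=f_j^\top Mf_j$. The matrices $e_if_j^\top$ are orthonormal for the norm in \eqref{eq:goal}. On $\Theta_0^+$ we have $f_j^\top\Gamma_Tf_j\le\gamma\le1/72$. For Gaussian disturbances, the laws of the data satisfy
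\begin{equation}\label{eq:KL}
\mathrm{KL}(\mathbb P_{\theta'}\,\|\,\mathbb P_{\theta'+\Delta})=\frac1{2\sigma^2}\tr\Big(\Delta\big(M_T(\theta',u)+\sigma^2\Gamma_T(\theta')\big)\Delta^\top\Big).
\end{equation}

\textbf{Part I.} The success events for $\theta$ and $\theta+3e_1f_j^\top$ are disjoint. The Bretagnolle--Huber inequality \cite{Tsybakov} gives $2\delta\ge\frac12e^{-\mathrm{KL}}$. Since $t\ge\log64$, this yields $\frac{9\mu_j}{2\sigma^2}+\frac1{16}\ge t-\log16\ge t/3$. Therefore
\begin{equation}\label{eq:two}
\mu_j\ge\sigma^2t/15\qquad\text{for all }j .
\end{equation}

\textbf{Part II.} Put $\eta=9/(\sigma^2n\sum_j\mu_j^{-1})$ and $\alpha_j^2=\sigma^2\eta/\mu_j$, so that $n\sum_j\alpha_j^2=9$. For a sign matrix $s$, let $\Delta_s=\sum_{i,j}s_{ij}\alpha_je_if_j^\top$ and $\theta_s=\theta+\Delta_s\in\Theta_0^+$.

The difference of the disturbance-free trajectories of $\theta_s$ and $\theta$ is the response of $\theta_s$ to the disturbance $\Delta_s\bar\phi_k$. This disturbance has energy $\tr(\Delta_sM\Delta_s^\top)=nn_\phi\sigma^2\eta$. By the Cauchy--Schwarz inequality,
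\[
f_j^\top M_T(\theta_s,u)f_j\le2\mu_j+2\gamma nn_\phi\sigma^2\eta .
\]
By \eqref{eq:KL}, flipping the sign $s_{ij}$ produces a divergence of at most
\[
4\eta+4n\alpha_j^2\gamma n_\phi\eta+2\alpha_j^2\gamma\le5\eta+\tfrac14 .
\]

Suppose that $\eta\le1/20$. By Pinsker's inequality, neighbouring laws are within total variation distance $1/2$. Draw $s$ uniformly, and estimate $s_{ij}$ by the sign $\hat s_{ij}$ of the coordinate of $\hat\theta-\theta$ along $e_if_j^\top$. Each sign is wrong with probability at least $1/4$. So $\mathcal R=\sum_{i,j}\alpha_j^2\mathbf 1_{\{\hat s_{ij}\ne s_{ij}\}}$ has mean at least $9/4$. On the other hand, $\mathcal R\le9$ always and $\mathcal R\le1$ on success, so its mean is at most $1+9\delta<9/4$. This contradiction shows that $\sigma^2n\sum_j\mu_j^{-1}<180$.

Together with \eqref{eq:two}, we get $J(M)\le360+60=420$ for every $\theta\in\Theta_0$. Hence $X=840\,uu^\top$ is feasible in \eqref{eq:sdp}.
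\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:short}]
By Theorem~\ref{thm:main}(c), every input of length $N$ and energy $m$ violates \eqref{eq:realize} for $\Ximp$ at some Schur stable, controllable plant. The violation persists for nearby inputs, so finitely many plants suffice by compactness. Since $T>n$, we may change the state coordinates of each of them so that $M_T(\theta,\Ximp)=I$. Let $\Theta_0$ be the resulting set. For every input of length $N$ and energy $E$, some $\theta\in\Theta_0$ has $\lambda_{\min}(M_N(\theta,u))\le e^{-\epsilon}E/m$.

Choose $\delta$ such that $t\ge nn_\phi$. Choose $D=\tau I$ with $\tau$ large enough for Assumption~\ref{a:snr} at length $N$. The design $12\sigma^2t\tau\Ximp$ is feasible in \eqref{eq:sdp}, so $E_T\le12m\sigma^2t\tau$. Inequality \eqref{eq:two}, applied at length $N$, requires $e^{-\epsilon}E/m\ge\sigma^2t\tau/15$. Hence $E\ge e^\epsilon E_T/180$.
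\end{proof}

\end{document}
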